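\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vi}{V^{\mathrm{inf}}}

\title{The Minimax Regret of Every Class of Strategies\\ in an Extensive-Form Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the extensive-form bandit problem against an adaptive adversary when the learner competes with an arbitrary class of pure strategies. We introduce a dimension $D$ of the class, defined by a guessing experiment that involves neither losses nor a learner. In every game and for every class, the minimax regret is $\tilde\Theta(\sqrt{DT})$ once $T\geq 2A^2/D$, where $A$ counts the learner's actions. When the opponent's moves are announced, as in the adversarial contextual bandit problem, we determine the minimax switching regret of every class at every horizon. It is $\tilde\Theta(\sqrt{KD_{\lfloor T/K\rfloor}T})$ for comparators with $K$ segments, where $D_\tau$ is a truncation of $D$. In both results the upper and lower bounds differ by a factor of $\mathcal{O}(\ln^4T)$, whatever the size of the game or the class. We deduce matching bounds for tracking all strategies on every game tree without forced moves, and for every class of policies that is closed under relabelling the actions.
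\end{abstract}

\section{Introduction}

A learner plays an extensive-form game with perfect recall $T$ times. An adversary controls the other players, chance and the losses, and the learner sees only its own trajectory and loss. The learner's \emph{switching regret} compares its total loss with that of the best sequence of strategies made of at most $K$ constant segments. The case $K=1$ is the \emph{static regret}.

Pasteris, Savani and Turocy \cite{PST} give an algorithm that, when tuned, has switching regret $\tilde{\mathcal{O}}(\sqrt{KHAT})$ against an oblivious adversary. Here $H$ is the depth of the game and $A$ is the number of the learner's actions. They also suggest an incomparable bound with $X\ln S$ in place of $HA$, where $S$ counts the learner's strategies and $X$ counts the leaves that can be reached against one choice of the opponent's moves. This raises the question of which quantity really governs the regret.

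The question matters most when the learner competes with a restricted class $\Pi$ of strategies, such as those of an abstraction or a parametric family. To our knowledge it has been open even when the learner moves only once, which is the adversarial contextual bandit problem. There the rate $\sqrt{XT\ln|\Pi|}$ is nearly optimal for some classes and polynomially too large for others.

We answer the question for adaptive adversaries. Suppose that a random strategy from $\Pi$ is tested on $J$ sets of leaves, one after another. An \emph{outsider} is not given the results, and must assign probability at most $1/n$ to each tested leaf. An \emph{insider} is given the earlier results, and still makes $M$ mistakes in expectation when guessing them in turn. We define
\[
D:=\sup\frac{nM^2}{J}
\]
over all such experiments. We prove that, in every game and for every class, the minimax static regret is $\sqrt{DT}$ up to logarithmic factors and an additive term $\tilde{\mathcal{O}}(A)$. For contextual bandits we obtain the minimax switching regret at every horizon, with no additive term.

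The formula has a simple reading. Each of the insider's mistakes is a choice that the comparator may make in hindsight. If that choice is made at a leaf which the learner visits once in $n$ trials, over a block of $T/J$ trials, then it is worth $\sqrt{nT/J}$. Our upper bound shows that the adversary has essentially nothing better. It uses a fixed-point form of Thompson sampling, and a chaining argument whose links are insiders that are told more and more about the comparator.

\subsection{Related Work}

Static regret against all strategies was studied in \cite{Kozuno,Bai,Fiegel}, where the matching lower bounds are for particular trees. Under full information, \cite{Soleymani} determines the minimax regret on every tree. Our Corollary~\ref{cor:tree} is a bandit counterpart of that result. Our learner knows $K$. This knowledge is needed against adaptive adversaries \cite{MZ}, although it is not needed for multi-armed bandits against oblivious ones \cite{Zhang}.

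Under full information, the minimax regret of a class is described by its Littlestone dimension \cite{BPS} or its sequential Rademacher complexity \cite{RST}. With bandit feedback and $B$ actions, \textsc{Exp4} \cite{Auer} has regret $\mathcal{O}(\sqrt{BT\ln|\Pi|})$, and the rate for the \emph{worst} class of a given size is known \cite{Chase}. Bounds that depend on the class appear in \cite{Eldowa}, with lower bounds for certain families. The closest work is \cite{Foster}, which treats regret in hindsight against adaptive adversaries in great generality. Its upper bound involves $\ln|\Pi|$ and its lower bound does not. We close this gap for the problems considered here.

For bandit classification, \cite{DH} proves regret $\tilde{\mathcal{O}}(\sqrt{BLT})$, where $L$ is the Littlestone dimension, and asks for a characterisation without the gap of $\sqrt{B}$ to the lower bound. The bandit Littlestone dimension \cite{DSBS} characterises learnability in that problem \cite{Raman}. We give a tight characterisation for general bounded losses. We do not claim it for the classification loss.

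Several of our tools are borrowed. The combination of minimax duality with Thompson sampling comes from \cite{RVR,BDKP}. There the comparator does not depend on the learner's choices. Here it does, and we handle this with a stationary distribution, a device familiar from \cite{BM}. Describing a hypothesis by a list of mistakes comes from \cite{BPS}, chaining under partial feedback appears in \cite{CGGG}, and dyadic intervals are used as in \cite{DGS}. Adversaries that hold a quantity fixed until the learner inspects it appear in \cite{MZ,Chase}. The batches of binary policies in Corollary~\ref{cor:sep} resemble those in \cite{Chase}, and Corollary~\ref{cor:tree} uses a balanced strategy in the spirit of \cite{Bai,Fiegel}.

\subsection{Definitions}

We write $[i]:=\{1,\ldots,i\}$, and $\ind{P}$ for the indicator of $P$. Sets of leaves are identified with their indicator vectors. The Shannon entropy of $C$ in nats is $\Ent(C)$. We write $x\lesssim y$ if $x$ is at most a universal constant times $y$. A \emph{dyadic interval} is a set $\{i2^k+1,\ldots,(i+1)2^k\}$ with integers $i,k\geq0$. Throughout, $\Lambda:=\ln(2T)$.

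\section{The Game}

We use the one-sided description of a game from \cite{PST}. It is a finite rooted tree whose internal nodes are the learner's \emph{infosets} and \emph{actions}. The root is an infoset, the children of an infoset are actions, and the children of an action are infosets or leaves. Let $A$ be the number of actions and $\mathcal{L}$ the set of leaves.

A \emph{strategy} selects one child of each infoset, and an \emph{environment} selects one child of each action. We identify each of them with the set of leaves whose paths from the root agree with its selections. A strategy and an environment then have exactly one leaf in common, which is the outcome of the play. Leaves with the same parent belong to the same strategies.

We fix a class $\Pi$ of at least two strategies. Let $X$ be the largest number of leaves that an environment shares with $\bigcup_{\pi\in\Pi}\pi$. Then $X\geq2$.

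A \emph{contextual bandit} is a game in which the root has a single action, whose children are infosets called \emph{contexts}, and every other action has a single child, which is a leaf. An environment is then a context, and a strategy is a map from contexts to actions, which we call a \emph{policy}.

\section{The Problem and Result}

The learner knows the tree, $\Pi$, $T$ and $K\in[T]$. On trial $t$ the adversary chooses an environment $\mu_t$ and losses $\lambda_t:\mathcal{L}\to[0,1]$. It may use the leaves reached on earlier trials. The learner draws a strategy $\sigma_t$, not necessarily from $\Pi$. It then observes the leaf $z_t\in\sigma_t\cap\mu_t$ and its loss $\lambda_t(z_t)$. We call this the \emph{uninformed} protocol. In the \emph{informed} protocol the learner is also shown $\mu_t$, but not $\lambda_t$, before it draws $\sigma_t$.

Let $g_t(z):=\lambda_t(z)\ind{z\in\mu_t}$, so that a strategy $\sigma$ has loss $\ip{g_t}{\sigma}$. The regret is
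\[
R:=\sum_{t\in[T]}\ip{g_t}{\sigma_t}-\min_{\vartheta}\sum_{t\in[T]}\ip{g_t}{\vartheta_t},
\]
where $\vartheta\in\Pi^T$ ranges over the sequences that change at most $K-1$ times. Let $V_{K,T}$ be the infimum over learners of the supremum over adversaries of $\E[R]$ in the uninformed protocol. Let $\Vi_{K,T}\leq V_{K,T}$ be the same quantity in the informed protocol. The two are equal for a contextual bandit, since the learner can draw in advance its action for each context.

We now define the dimension. For positive integers $n$ and $J$, an \emph{$(n,J)$-experiment} consists of the following objects on a finite probability space:
\begin{itemize}
\item A random strategy $\pi\in\Pi$.
\item A filtration $\F_1\subseteq\cdots\subseteq\F_J$, which is the outsider's information.
\item For each $j\in[J]$, an $\F_j$-measurable set of leaves $S_j$ that is contained in some environment and satisfies
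\[
\Prob(z\in\pi\mid\F_j)\leq 1/n\qquad\text{for all }z\in S_j.
\]
\end{itemize}
The insider's information $\G_j$ is generated by $\F_j$ and the results $\pi\cap S_1,\ldots,\pi\cap S_{j-1}$. With $m_j(z):=\Prob(z\in\pi\mid\G_j)$, the \emph{score} of the experiment is
\[
M:=\E\sum_{j\in[J]}\sum_{z\in S_j}m_j(z)(1-m_j(z)).
\]
If the insider guesses each result by sampling from its posterior, then $M$ is the expected number of steps on which $\pi$ meets $S_j$ and the guess is wrong. For a positive integer $\tau$ we define
\[
D_\tau:=\sup\left\{\frac{nM^2}{J}\;:\;nJ\leq\tau\text{ and some $(n,J)$-experiment has score }M\right\},\qquad D:=\sup_\tau D_\tau.
\]
Lemma~\ref{lem:basic} shows that $X/4\leq D\leq\min\{A,X\ln|\Pi|\}$.

\begin{theorem}\label{thm:main}
For every game, every class $\Pi$ and all $K\leq T$, with $\tau:=\lfloor T/K\rfloor$,
\[
\sqrt{KD_\tau T}\;\lesssim\;\Vi_{K,T}\;\lesssim\;\Lambda^4\sqrt{KD_\tau T}.
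\]
In the uninformed protocol,
\[
\sqrt{D_TT}\;\lesssim\;V_{1,T}\;\lesssim\;\Lambda^4\left(\sqrt{D_TT}+A\right).
\]
In particular, $\sqrt{DT}\lesssim V_{1,T}\lesssim\Lambda^4\sqrt{DT}$ whenever $T\geq2A^2/D$.
\end{theorem}

We give three consequences. The first concerns the comparators of \cite{PST}.

\begin{corollary}\label{cor:tree}
Let $\Pi$ be the class of all strategies of any game in which every infoset has at least two actions. Then
\[
\frac{\min\{T,\sqrt{KAT}\}}{\ln(2A)}\;\lesssim\;\Vi_{K,T}\;\leq\;V_{K,T}\;\lesssim\;\Lambda^4\min\{T,\sqrt{KAT}\}.
\]
\end{corollary}

The second shows that every class which treats the actions symmetrically pays the full factor $\sqrt B$ for bandit feedback. Consider a complete binary tree with a context at each internal node and two distinct actions on the edges below that node. It is \emph{shattered} if each root-to-leaf path agrees with some policy in $\Pi$. The \emph{Littlestone dimension} is the largest depth of a shattered tree.

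\begin{corollary}\label{cor:sym}
Consider a contextual bandit with actions $\mathbb{Z}_B$ at each context. Let $\Pi$ have Littlestone dimension $L$ and be closed under adding a constant modulo $B$. Then $V_{K,T}$ equals $\min\{T,\sqrt{KBLT}\}$ up to factors polylogarithmic in $B$ and $T$.
\end{corollary}

The third shows that the usual parameters, even taken together, do not determine the regret.

\begin{corollary}\label{cor:sep}
For each power of two $k\geq2$ there are two contextual bandit problems with the following properties. In both, each of $X$, $\ln|\Pi|$, the Littlestone dimension and the bandit Littlestone dimension is $\tilde\Theta(k)$. For $T\geq k^2$, one has $V_{1,T}=\tilde\Theta(\sqrt{kT})$ and the other has $V_{1,T}=\tilde\Theta(k\sqrt T)$.
\end{corollary}

Theorem~\ref{thm:main} and the corollaries are proved in Section~\ref{sec:analysis}.

The results have three limits. First, our learner is not computationally efficient, unlike that of \cite{PST}. Second, the upper bounds cover oblivious adversaries but the lower bounds use adaptivity. Third, for a general class in the uninformed protocol, we determine neither the switching regret nor the static regret at horizons where the additive term dominates.

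\section{The Algorithm}\label{sec:alg}

The learner rounds each observed loss down to a multiple of $1/T$. This changes the regret by at most $1$, which our bounds absorb because $D_\tau\geq1/4$. We may therefore assume that all losses are such multiples. The whole interaction is then a finite zero-sum game with payoff $R$, and the learner plays an optimal mixed strategy of that game, which can be found by linear programming.

By the minimax theorem, it suffices to give a good response to each known distribution over deterministic adversaries. Fix such a distribution and let $\xi$ be drawn from it. Let $\vartheta$ be the minimiser in the definition of $R$, with ties broken by a fixed rule. The \emph{history} at trial $t$ consists of $(\sigma_s,z_s,\lambda_s(z_s))_{s<t}$, together with $\mu_1,\ldots,\mu_t$ in the informed protocol. Let $\F_t$ be the $\sigma$-field that it generates.

We would like to draw $\sigma_t$ from the conditional law of $\vartheta_t$. This is circular, because $\vartheta_t$ depends on the learner's present and future draws. We resolve the circularity by defining the sampling rules backwards, for $t=T,\ldots,1$.

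Take a history $h$ at trial $t$ that is consistent with some possible value of $\xi$. Since $h$ records the learner's draws, the law of $\xi$ given $h$ is its prior conditioned on consistency with $h$, whatever the earlier sampling rules are. For $\sigma,\sigma'\in\Pi$, let $Q_h(\sigma,\sigma')$ be the probability that $\vartheta_t=\sigma'$ if the learner plays $\sigma$ after $h$ and then follows the rules already defined. This is a stochastic matrix. At $h$, the learner draws $\sigma_t$ from a stationary distribution of $Q_h$.

For the resulting play, define
\[
p_t(z):=\Prob(z\in\sigma_t\mid\F_t),\qquad \rho_t(z):=\Prob(z\in\mu_t\mid\F_t),\qquad \bar g_t:=\E[g_t\mid\F_t].
\]

\begin{theorem}\label{thm:fixed}
We have $\Prob(z\in\vartheta_t\mid\F_t)=p_t(z)$ for all $t$ and $z$, and
\[
\E[R]=\E\sum_{t\in[T]}\ip{\bar g_t-g_t}{\vartheta_t}.
\]
\end{theorem}

\begin{proof}
If $\sigma_t$ has law $\nu$ given $h$, then $\vartheta_t$ has law $\nu Q_h=\nu$ given $h$. This proves the first claim. Since $\sigma_t$ and $g_t$ are independent given $\F_t$, we have $\E\ip{g_t}{\sigma_t}=\E\ip{\bar g_t}{p_t}=\E\ip{\bar g_t}{\vartheta_t}$. This proves the second.
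\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{The Dimension}

We will use twice the fact that any probability vector $m$ satisfies
\begin{equation}\label{eq:gini}
m(c)(1-m(c))=\sum_{c'\neq c}m(c)m(c')\leq\sum_{c'\neq c}m(c')(1-m(c')).
\end{equation}

\begin{lemma}\label{lem:basic}
Every $(n,J)$-experiment has $M\leq\min\{J,\,JX/n,\,A/n\}$. If $C$ is a random variable such that each $\pi\cap S_j$ is determined by $\F_j$ and $C$, then $M\leq\Ent(C)$. Consequently,
\[
\min\{X,\tau\}/4\leq D_\tau\leq\min\{A,X\ln|\Pi|\}\qquad\text{and}\qquad D\leq\max\{D_\tau,A^2/\tau\}.
\]
\end{lemma}

\begin{proof}
Step $j$ contributes at most $\E|\pi\cap S_j|\leq\min\{1,X/n\}$ to $M$. Next fix an action, and consider the first step at which $S_j$ contains one of its leaf children. Only one of them lies in $S_j$, and it contributes at most $1/n$ in expectation. Afterwards the insider knows whether these leaves are in $\pi$, so they contribute nothing more. Hence $M\leq A/n$.

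Since $1-x\leq\ln(1/x)$, step $j$ also contributes at most
\[
\Ent(\pi\cap S_j\mid\G_j)=\Ent(C\mid\G_j)-\Ent(C\mid\G_j,\pi\cap S_j).
\]
As $\G_{j+1}$ contains $\G_j$ and determines $\pi\cap S_j$, these terms sum to at most $\Ent(C)$.

It follows that $nM^2/J\leq nM\leq A$ and, taking $C=\pi$, that $nM^2/J\leq XM\leq X\ln|\Pi|$. If $nJ>\tau$ then $nM^2/J\leq A^2/(nJ)<A^2/\tau$.

For the lower bound, let $S_1$ consist of $X$ leaves of one environment, and let $\pi$ be uniform on $X$ strategies of $\Pi$ that reach them. This is a $(\min\{X,\tau\},1)$-experiment with score $1-1/X\geq1/2$.
\end{proof}

\subsection{The Lower Bound}

\begin{lemma}\label{lem:lower}
Suppose that an $(n,J)$-experiment with $nJ\leq\tau$ has score $M$. Then against any informed learner, some adversary forces expected static regret at least $M\sqrt{n\tau/J}/157$ in $\tau$ trials.
\end{lemma}

\begin{proof}
Let $r:=\max\{1,\lfloor n/2\rfloor\}$ and $U:=\lfloor\tau/(Jr)\rfloor\geq1$. Then $r\geq n/3$ and $U\geq\tau/(2Jr)$.

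Let $f_j$ be the realised atom of the outsider's $j$-th $\sigma$-field. For each atom fix an environment containing $S_j$. Partition it into \emph{cells}: the singletons of $S_j$, and one cell for the remaining leaves if there are any. Let $c_j$ be the cell that $\pi$ meets, and put
\[
p_j(c):=\Prob(c_j=c\mid f_j),\qquad m_j(c):=\Prob(c_j=c\mid f_j,c_{<j}),\qquad v_j(c):=m_j(c)(1-m_j(c)).
\]
Call $c$ \emph{light} if $p_j(c)\leq1/(2r)$. If $n\geq2$ then all singletons of $S_j$ are light. If $n=1$ then at most one cell is not light, and \eqref{eq:gini} applies to it. In both cases,
\begin{equation}\label{eq:light}
\E\sum_{j\in[J]}\sum_{c\text{ light}}v_j(c)\geq M/2.
\end{equation}

\emph{The adversary.} It plays $J$ blocks, each made of $U$ periods of $r$ trials, and gives zero losses on any remaining trials. At the start of block $j$ it draws $f_j$ from its law in the experiment given $(f_{j-1},c_{<j})$. It uses the environment of $f_j$ throughout the block.

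It also draws an independent uniform sign for each pair of a period and a cell. Let $s_t(c)$ be the sign of $c$ for the current period if the learner has not reached $c$ earlier in that period, and $0$ otherwise. Let $q_t(c)$ be the probability that the learner reaches $c$ on trial $t$, given its observations so far. This is determined by the learner's algorithm. Every leaf of $c$ is given the loss
\[
\lambda_t(c):=\tfrac14\bigl(1+2\ind{q_t(c)>p_j(c)}-s_t(c)\bigr)\in[0,1].
\]
The indicator penalises the learner for visiting a cell more often than the outsider would.

Let $O_j$ record the leaves reached in block $j$ and the signs of the pairs that were reached. The learner's observations in the first $j$ blocks are determined by $(f_j,O_{\leq j})$. Let $u(c)$ be the number of periods of block $j$ in which $c$ was not reached, and let $\Delta(c)$ be $r$ times the sum of the signs of $c$ in those periods.

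At the end of the block, the adversary draws cells $c'$ and $c''$ independently from $m_j$. It lets $c_j$ be the one with the larger value of $\Delta$, breaking ties with a fair coin. After the last block it draws $\pi$ from its law in the experiment given $(f_J,c_{\leq J})$. We bound the regret against this $\pi$ from below.

\emph{The law of the simulation.} Given $(f_j,c_{<j},O_{\leq j})$, the unreached signs are independent and uniform. So the variables $\Delta(c)$ are independent and symmetric, each of $c'$ and $c''$ is selected with probability $1/2$, and $c_j$ has law $m_j$.

Thus, in the sequence $f_1,O_1,c_1,f_2,O_2,c_2,\ldots$, each $f_j$ and $c_j$ has the conditional law that it has in the experiment. The conditional law of $O_j$ depends only on $(f_j,O_{<j})$. Multiplying these laws shows that $(f_j,c_{\leq j})$ is distributed as in the experiment, and that $c_{\leq j}$ is independent of $O_{\leq j}$ given $f_j$. In particular,
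\begin{equation}\label{eq:indep}
\Prob(c_j=c\mid f_j,O_{\leq j})=p_j(c)=\E[m_j(c)\mid f_j,O_{<j}].
\end{equation}

\emph{The regret in block $j$.} Sums over $t$ now range over the block. Define
\[
e(c):=\sum_t\E\bigl[\max\{q_t(c)-p_j(c),0\}\mid f_j,O_{<j}\bigr].
\]
The quantity $\sum_t\lambda_t(c)+\Delta(c)/4$ is determined by $(f_j,O_{\leq j})$, and $\Delta(c)$ has conditional mean zero. So, by \eqref{eq:indep}, the expected loss of $\pi$ in the block is
\[
\E\sum_t\sum_cp_j(c)\lambda_t(c)-\tfrac14\E\Delta(c_j).
\]
The learner's expected loss is $\E\sum_t\sum_cq_t(c)\lambda_t(c)$. Each $s_t(c)$ has mean zero given $f_j$ and the learner's earlier observations. Hence the expected regret in the block is
\begin{equation}\label{eq:block}
\tfrac12\E\sum_ce(c)+\tfrac14\E\Delta(c_j).
\end{equation}

By Khintchine's inequality, a sum of $u\leq U$ uniform signs has expected absolute value at least $\sqrt u/2\geq u/(2\sqrt U)$. Subtracting an independent centred variable cannot decrease an expected absolute value. Therefore
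\[
\E\Delta(c_j)=\tfrac12\E|\Delta(c')-\Delta(c'')|\geq\frac{r}{4\sqrt U}\,\E\sum_{c\text{ light}}v_j(c)u(c).
\]
Given $(f_j,c_{<j},O_{<j})$, a light cell is reached at most $rUp_j(c)+e(c)\leq U/2+e(c)$ times in expectation. So $u(c)$ has conditional mean at least $U/2-e(c)$. Also, \eqref{eq:indep} gives $\E[v_j(c)\mid f_j,O_{<j}]\leq1/(2r)$ for light $c$. Hence
\[
\E\Delta(c_j)\geq\frac{r\sqrt U}{8}\,\E\sum_{c\text{ light}}v_j(c)-\frac18\,\E\sum_ce(c).
\]
Substitute this into \eqref{eq:block}, sum over the blocks and use \eqref{eq:light}. The expected regret is at least $r\sqrt U M/64$. Finally, $r\sqrt U\geq\sqrt{n\tau/(6J)}$ and $64\sqrt6<157$.
\end{proof}

Running this adversary $K$ times in succession, with $\tau=\lfloor T/K\rfloor\geq T/(2K)$, gives
\[
V_{K,T}\geq\Vi_{K,T}\gtrsim K\sqrt{D_\tau\tau}\gtrsim\sqrt{KD_\tau T}.
\]
This proves the lower bounds in both displays of Theorem~\ref{thm:main}.

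\subsection{The Upper Bound}

We return to the play of Section~\ref{sec:alg}, with $\tau=\lfloor T/K\rfloor$. For the analysis only, we draw the following \emph{seeds}, independently of each other and of the play:
\begin{itemize}
\item For each $t$ and each history at trial $t$ of positive probability, an environment from the conditional law of $\mu_t$ given that history. Let $\mu'_t$ be the one attached to the realised history.
\item For each dyadic interval contained in $[T]$, a uniformly random \emph{marked} trial in it.
\end{itemize}
We add all the seeds to every $\F_t$. This does not change $p_t$, $\rho_t$ or $\bar g_t$.

Fix a dyadic interval $I\subseteq[T]$ of length $\ell\leq\tau$. Fix an event $E$, determined by the play, on which $\vartheta$ is constant on $I$. Let $\pi$ be that constant on $E$, and the empty set otherwise. By Theorem~\ref{thm:fixed},
\begin{equation}\label{eq:dom}
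\Prob(z\in\pi\mid\F_t)\leq p_t(z)\qquad\text{for all }t\in I\text{ and }z\in\mathcal{L}.
\end{equation}
Define
\[
\beta:=\Prob(E),\qquad\Gamma:=\sqrt{\beta D_\tau\ell},\qquad\Phi:=\E\sum_{t\in I}\ip{\bar g_t-g_t}{\pi}.
\]
Our aim is to bound $\Phi$ in terms of $\Gamma$. We treat one scale of sampling probabilities at a time. Fix a power of two $n\leq\ell$ and let
\[
Z_t:=\{z\in\mathcal{L}:1/(2n)<p_t(z)\leq1/n\}.
\]
We first handle functions that have a short description. The description may depend on the whole play.

\begin{lemma}\label{lem:dev}
Let $C$ be a random variable with $\Ent(C)\leq h$. For $t\in I$, let $f_t:\mathcal{L}\to[-1,1]$ vanish outside $Z_t$ and be determined by $\F_t$ and $C$. Put $W:=\E\sum_{t\in I}\sum_z\rho_t(z)f_t(z)^2$. Then
\[
\E\sum_{t\in I}\ip{\bar g_t-g_t}{f_t}\leq8\sqrt{nhW}+16nh.
\]
\end{lemma}

\begin{proof}
Suppose that, for each value $c$ of $C$, the process $Y^c_t\in[-1/2,1/2]$ is adapted to some filtration and has conditional mean $\bar Y^c_t$ given the past. Since $e^{y-y^2}\leq1+y$ for $|y|\leq1/2$, the variable $Q^c:=\exp\sum_t(Y_t^c-(Y_t^c)^2-\bar Y_t^c)$ has mean at most $1$. With $w(c):=\Prob(C=c)$, we get $\E[w(C)Q^C]\leq\sum_cw(c)\E Q^c\leq1$. Jensen's inequality then gives
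\begin{equation}\label{eq:dv}
\E\sum_t\bigl(Y_t^C-(Y_t^C)^2-\bar Y_t^C\bigr)\leq h.
\end{equation}

Write $f_t=f_t^C$, where each $f^c_t$ is $\F_t$-measurable, is bounded by $1$ in absolute value and vanishes outside $Z_t$. Let
\[
G^c_t:=\lambda_t(z_t)f_t^c(z_t)/p_t(z_t),
\]
which is known to the learner after trial $t$ and satisfies $|G_t^c|\leq2n$. Its mean given $\F_t$ and $\xi$ is $\ip{g_t}{f_t^c}$. Its mean given $\F_t$ alone is $\ip{\bar g_t}{f_t^c}$.

Let $0<\eta\leq1/(4n)$. Apply \eqref{eq:dv} to $\eta G_t^c$ in the filtration that includes $\xi$, and to $-\eta G_t^c$ in the one that does not. Adding the results gives
\[
\E\sum_t\ip{\bar g_t-g_t}{f_t}\leq\frac{2h}{\eta}+2\eta\,\E\sum_t(G_t^C)^2.
\]
Next, $\E[(G_t^c)^2\mid\F_t]\leq2n\sum_z\rho_t(z)f^c_t(z)^2$. Apply \eqref{eq:dv} to $(G_t^c)^2/(8n^2)$, using $y-y^2\geq y/2$ on $[0,1/2]$. This gives $\E\sum_t(G_t^C)^2\leq16n^2h+4nW$.

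The quantity in the lemma is therefore at most $2h/\eta+8\eta nW+8nh$. Take $\eta=\min\{1/(4n),\sqrt{h/(4nW)}\}$, or a limit if $h$ or $W$ is zero.
\end{proof}

We now build the links of the chain. For a power of two $J\leq\ell/n$, split $I$ into $J$ dyadic blocks of equal length. Let $t_j$ be the marked trial of block $j$, and put
\[
S_j:=\mu'_{t_j}\cap Z_{t_j},\qquad y_j:=\pi\cap S_j.
\]
For $t$ in block $j$ define
\[
m^J_t(z):=\ind{z\in Z_t}\,\Prob\bigl(z\in\pi\mid\F_t,\ind{E},y_1,\ldots,y_{j-1}\bigr),\qquad v_t^J(z):=m_t^J(z)(1-m^J_t(z)).
\]
Finally let
\[
M_J:=\E\sum_{j\in[J]}\sum_{z\in S_j}v^J_{t_j}(z),\qquad W_J:=\E\sum_{t\in I}\sum_{z\in Z_t}\rho_t(z)\bigl(\ind{z\in\pi}-m_t^J(z)\bigr)^2,\qquad a_J:=\sqrt{\frac{\beta D_\tau J}{n}}.
\]

\begin{lemma}\label{lem:score}
We have $M_J\leq10a_J$ and $W_J=\ell M_J/J\leq\ell X/n$.
\end{lemma}

\begin{proof}
Taking conditional expectations gives $W_J=\E\sum_t\sum_z\rho_t(z)v_t^J(z)$. This is at most $\ell X/n$ by \eqref{eq:dom}, because $v_t^J\leq m_t^J$ and $\sum_{z\in Z_t}\rho_t(z)\leq X$.

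For $t$ in block $j$, the function $m^J_t$ depends only on the play and the seeds of earlier blocks, since the other seeds are independent of these. Averaging over $t_j$ and $\mu'_{t_j}$ therefore gives $M_J=JW_J/\ell$.

If $\beta=1$ then $\pi$, $(\F_{t_j})$ and $(S_j)$ form an $(n,J)$-experiment with score $M_J$, so $M_J\leq a_J$. In general we must condition on $E$, which raises the outsider's probabilities. Let
\[
b_j:=\Prob(E\mid\F_{t_j}),\qquad k_j:=\Bigl\lfloor\log_2\bigl(1/\min_{i\leq j}b_i\bigr)\Bigr\rfloor,\qquad E_k:=E\cap\{k_J\geq k\}\quad(k\geq0).
\]
Each $k_j$ is finite on $E$. Stopping when $b_j$ first falls to $2^{-k}$ or below shows that $\Prob(E_k)\leq\min\{\beta,2^{-k}\}$.

Fix $k$ with $\Prob(E_k)>0$. Condition on $E_k$, and replace $S_j$ by the empty set whenever $k_j\neq k$. The event $\{k_j=k\}$ is $\F_{t_j}$-measurable, and on it $E_k$ coincides with $E$. So on this event each $z\in S_j$ satisfies
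\[
\Prob(z\in\pi\mid\F_{t_j},E_k)\leq\frac{1}{nb_j}\leq\frac{2^{k+1}}{n}.
\]
We obtain an $(n_k,J)$-experiment with $n_k:=\max\{1,n2^{-k-1}\}$. Since $n_kJ\leq\tau$, its score is at most $\sqrt{D_\tau J/n_k}$.

The insider of this experiment knows no more than $\F_{t_j}$ and $y_1,\ldots,y_{j-1}$, and less information gives a larger expected conditional variance. So the score is at least
\[
\E\Bigl[\sum_j\ind{k_j=k}\sum_{z\in S_j}v^J_{t_j}(z)\Bigm|E_k\Bigr].
\]
Since $v_t^J$ vanishes outside $E$, summing over $k$ gives
\[
M_J\leq\sqrt{\frac{2D_\tau J}{n}}\sum_{k\geq0}2^{k/2}\min\{\beta,2^{-k}\}\leq\sqrt{\frac{2D_\tau J}{n}}\cdot\frac{2\sqrt\beta}{1-2^{-1/2}}\leq10a_J.\qedhere
\]
\end{proof}

If $C$ is a random subset of a set of size $u$, and $0<x\leq1$, then comparing its law with the distribution $c\mapsto x^{|c|}/(1+x)^u$ gives
\begin{equation}\label{eq:subset}
\Ent(C)\leq\E|C|\ln(1/x)+ux.
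\end{equation}

\begin{lemma}\label{lem:code}
Suppose that $\beta\ell\geq1$. Then there is a random variable $C_J$ with $\Ent(C_J)\lesssim\Lambda(\beta+a_J)$ such that each $m_t^J$ is determined by $\F_t$ and $C_J$.
\end{lemma}

\begin{proof}
The values of $p_t$ sum to $1$ over any environment, so $|S_j|<2n$. Hence $y_j$ has at most $2n$ possible values given $S_j$, which we number by a fixed rule.

Predict $y_j$ by its most probable value given $\F_{t_j}$, $\ind{E}$ and $y_1,\ldots,y_{j-1}$, breaking ties by this numbering. Let the set $C_J$ contain a flag if $E$ occurs. For each wrong prediction, let it also contain the pair made of $j$ and the number of $y_j$. By induction on $j$, each $y_j$ is determined by $\F_{t_j}$ and $C_J$. So $m_t^J$ is determined by $\F_t$ and $C_J$.

If $y_j$ has conditional law $m$, then the prediction is wrong with probability $1-\max_ym(y)\leq\sum_ym(y)(1-m(y))$. Applying \eqref{eq:gini} to the outcome $y=\emptyset$ gives $\E|C_J|\leq\beta+2M_J$. The set $C_J$ lies in a fixed set of size $1+2nJ\leq3\ell$. Now use Lemma~\ref{lem:score} and \eqref{eq:subset} with $x=1/(3\ell^2)$, noting that $1/\ell\leq\beta$.
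\end{proof}

\begin{lemma}\label{lem:interval}
We always have $\Phi\leq\beta\ell$. In the informed protocol, $\Phi\lesssim\Lambda^3\Gamma$. In the uninformed protocol, $\Phi\lesssim\Lambda^3\Gamma+\Lambda^2A$.
\end{lemma}

\begin{proof}
The first claim holds because $g_t\geq0$ and $\ip{\bar g_t}{\sigma}\leq1$ for every strategy $\sigma$. If $\beta\ell\leq4D_\tau$ then it gives $\Phi\leq2\Gamma$.

So assume that $\beta\ell>4D_\tau$. Then $\tau>4D_\tau$, so Lemma~\ref{lem:basic} gives $X\leq4D_\tau$ and $\beta\ell>1$. Also $\Gamma/\beta<\ell$.

By \eqref{eq:dom} and $\bar g_t\leq\rho_t$, the leaves with $p_t(z)\leq\beta/\Gamma$ contribute at most $\ell X\beta/\Gamma\leq4\Gamma$ to $\Phi$. Every other leaf lies in $Z_t$ for a power of two $n<\Gamma/\beta$. There are $\mathcal{O}(\Lambda)$ such scales, and the bound $4\Gamma$ applies equally to the leaves that lie in none of them.

Fix one of these scales and let $J^*:=\ell/n$. With $J$ ranging over powers of two, write
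\begin{equation}\label{eq:chain}
\pi\cap Z_t=m^1_t+\sum_{J<J^*}\bigl(m_t^{2J}-m_t^J\bigr)+\bigl((\pi\cap Z_t)-m_t^{J^*}\bigr).
\end{equation}
For every $J\leq J^*$ we have $n\beta\leq\Gamma$ and $na_J\leq\Gamma$. Together with Lemma~\ref{lem:score}, this gives
\begin{equation}\label{eq:balance}
n(\beta+a_J)\leq2\Gamma,\qquad n(\beta+a_J)W_J\leq\beta\ell X+\frac{10n\ell a_J^2}{J}\leq14\Gamma^2.
\end{equation}
We bound the contribution of each term of \eqref{eq:chain} to $\Phi$.

\emph{The first term.} Apply Lemma~\ref{lem:dev} with $C=\ind{E}$. By \eqref{eq:subset} with $x=1/\ell$, we may take $h\lesssim\Lambda\beta$. By \eqref{eq:dom}, $W\leq\ell X/n$. The contribution is $\mathcal{O}(\Lambda\Gamma)$.

\emph{The links.} Apply Lemma~\ref{lem:dev} to $m_t^{2J}-m_t^J$ with $C=(C_J,C_{2J})$. Since $a_{2J}=\sqrt2a_J$, Lemma~\ref{lem:code} allows $h\lesssim\Lambda(\beta+a_J)$. Also $W\leq2W_J+2W_{2J}$. By \eqref{eq:balance}, each of the $\mathcal{O}(\Lambda)$ links contributes $\mathcal{O}(\Lambda\Gamma)$.

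\emph{The last term, informed protocol.} We have $W_{J^*}=nM_{J^*}\leq10\Gamma$. Here $\rho_t$ is the indicator of $\mu_t$, so $|\bar g_t-g_t|\leq\rho_t$. The mean absolute deviation of an indicator is twice its variance. So the contribution is at most $2W_{J^*}\leq20\Gamma$.

\emph{The last term, uninformed protocol.} Let $C'$ be the set of parents of the leaves in $\bigcup_{t\in I}(\pi\cap Z_t)$. Sibling leaves belong to the same strategies, so $\pi\cap Z_t$ consists of the leaves of $Z_t$ whose parent is in $C'$.

For a given action, apply \eqref{eq:dom} at the first $t\in I$ at which its leaf children lie in $Z_t$. This shows that the action is in $C'$ with probability at most $1/n$. By \eqref{eq:subset} with $x=1/n$, we get $n\Ent(C')\lesssim\Lambda A$. Lemma~\ref{lem:dev} with $C=(C_{J^*},C')$ now bounds the contribution by
\[
4W_{J^*}+20n\Ent(C)\lesssim\Lambda(\Gamma+A).
\]

Summing over the terms and the scales completes the proof.
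\end{proof}

It remains to sum over intervals. Consider the dyadic intervals in $[T]$ of length at most $\tau$. Let $E_I$ be the event that $I$ is maximal among those on which $\vartheta$ is constant, and let $\beta_I$ and $\Phi_I$ be the corresponding values of $\beta$ and $\Phi$. The maximal intervals partition $[T]$, so Theorem~\ref{thm:fixed} gives $\E[R]=\sum_I\Phi_I$.

There are at most $2K$ maximal intervals of each length. Indeed, the largest permitted length exceeds $T/(2K)$, and a segment of $\vartheta$ contains at most two maximal intervals of any smaller length. So $\sum_{|I|=\ell}\beta_I\leq2K$. There are at most $T/\ell$ intervals of length $\ell$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sum}
\sum_I\sqrt{\beta_I|I|}\leq(1+\log_2T)\sqrt{2KT}.
\end{equation}
With Lemma~\ref{lem:interval}, this proves the upper bound for the informed protocol.

If $K=1$ then the partition is deterministic and has at most $1+\log_2T$ intervals. All other intervals have $\Phi_I=0$. Lemma~\ref{lem:interval} then gives the upper bound for the uninformed protocol. Finally, if $T\geq2A^2/D$ then $A\leq\sqrt{DT}$, and $D_T=D$ by Lemma~\ref{lem:basic}. This completes the proof of Theorem~\ref{thm:main}.

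\subsection{The Corollaries}

Suppose that every step of some $(n,J)$-experiment contributes at least $\gamma$ to its score. Replace $n$ by $n':=\min\{n,\tau\}$ and keep only the first $\min\{J,\lfloor\tau/n'\rfloor\}$ steps. This shows that
\begin{equation}\label{eq:trunc}
D_\tau\geq\gamma^2\min\{nJ,\tau/2\}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
We have $D_\tau\leq A$ and $\min\{A,\beta\ell\}\leq\sqrt{A\beta\ell}$. So Lemma~\ref{lem:interval} gives $\Phi_I\lesssim\Lambda^3\sqrt{A\beta_I|I|}$. The upper bound follows from \eqref{eq:sum} and $R\leq T$.

For the lower bound, call an action \emph{final} if all its children are leaves. Since every infoset has at least two actions, the number of final actions is $A_0\geq A/2$. Fix one leaf $z_a$ below each final action $a$.

At every other internal node, select a non-leaf child with probability proportional to the number of final actions in its subtree, independently across nodes. Draw $\pi$ by making these selections at the infosets. Draw independent environments $\mu_1,\mu_2,\ldots$ by making them at the non-final actions and selecting $z_a$ at each final action $a$.

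Let $p(z):=\Prob(z\in\pi)$ and $\rho(z):=\Prob(z\in\mu_1)$. The probabilities along a path telescope, so $p(z_a)\rho(z_a)=1/A_0$. Put $\kappa:=1+\log_2A_0$. Since $p(z_a)\geq1/A_0$, there is a power of two $n$ for which the set $Z$ of leaves $z_a$ with $1/(2n)<p(z_a)\leq1/n$ has size at least $A_0/\kappa$.

Let $J:=\lceil A_0/(4n)\rceil$ and $S_j:=\mu_j\cap Z$, and let the outsider see $\mu_1,\ldots,\mu_j$ at step $j$. This is an $(n,J)$-experiment. A leaf $z_a\in Z$ has $\rho(z_a)<2n/A_0$, so with probability at least $1/2$ it lies in none of $\mu_1,\ldots,\mu_{j-1}$. In that case the parent of $a$ was unreachable in those environments. The selection of $\pi$ at that infoset is then independent of the insider's information, so $m_j(z_a)\leq1/2$. Hence each step contributes at least
\[
\sum_{z\in Z}\frac{\rho(z)}{2}\cdot\frac{p(z)}{2}\geq\frac1{4\kappa}.
\]
By \eqref{eq:trunc}, $D_\tau\gtrsim\min\{A,\tau\}/\kappa^2$. Theorem~\ref{thm:main} gives the result.
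\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Follow a uniformly random path down a shattered tree of depth $L$, and take a policy that agrees with the path. Add an independent uniform element of $\mathbb{Z}_B$ to obtain $\pi$. At step $j$ the outsider sees the first $j-1$ turns of the path, and $S_j$ consists of all leaves below the $j$-th context.

The random shift makes this a $(B,L)$-experiment. Even given the shift and the earlier turns, the next result is uniform on two values. So each step contributes at least $1/2$, and \eqref{eq:trunc} gives $D_\tau\gtrsim\min\{BL,\tau\}$.

Conversely, a class of Littlestone dimension $L$ has a deterministic full-information predictor that makes at most $L$ mistakes on any sequence of contexts labelled by one of its policies \cite{DSBS}. Given an experiment, choose by a fixed rule a context whose leaves contain $S_j$, and run this predictor on these contexts labelled by $\pi$. Let $C$ list the times and correct labels of its mistakes. Then $C$ takes at most $(BJ+1)^L$ values, and $\F_j$ and $C$ determine $\pi\cap S_j$. By Lemma~\ref{lem:basic}, $nM^2/J\leq BM\leq BL\ln(BJ+1)$. Theorem~\ref{thm:main} and $R\leq T$ give the result.
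\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
The bandit Littlestone dimension is the optimal mistake bound of a deterministic predictor that is told only whether each prediction is correct, on sequences labelled by a policy in $\Pi$ \cite{DSBS}. It is at least the Littlestone dimension.

The first problem has one context with $k$ actions and $k$ contexts with two actions, and $\Pi$ contains all policies. All four parameters are $\Theta(k)$, as is $A$. By Lemma~\ref{lem:basic}, $D_T=\Theta(k)$.

The second problem has contexts $[k]$ and actions $[k]\times\{0,1\}$. Let $N$ be the Sylvester--Hadamard matrix of order $k$. The policies are the maps $x\mapsto(i,f(x))$, where $i\in[k]$ and $f:[k]\to\{0,1\}$ vanishes wherever $N_{ix}=-1$. The first row of $N$ contains only ones, so $X$, $\ln|\Pi|$ and the Littlestone dimension are $\Theta(k)$.

Draw $i$ uniformly, and then $f$ uniformly. Test all leaves of each context in turn, with a trivial filtration. This is a $(k,k)$-experiment. At least half the entries of $N$ equal $1$, so $M\geq k/4$. With Lemma~\ref{lem:basic}, we get $D_T=\Theta(k^2)$ for $T\geq k^2$.

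It remains to bound the bandit Littlestone dimension of this class. The predictor keeps a set of live rows, initially $[k]$. At context $x$, if some live row has only one action that is permitted and not yet refuted at $x$, it predicts that action. A mistake then kills the row, which happens at most $k$ times.

Otherwise every live row has a $1$ in column $x$, and it predicts $(i,0)$ for a live row $i$. Such a mistake happens at most once for each pair $(i,x)$. Since $N$ has operator norm $\sqrt k$, a submatrix of ones has at most $k$ entries. So at most $k/j$ rows are live when the $j$-th distinct context produces a mistake of this kind. The total number of mistakes is at most $k+k(1+\ln k)$.

The regret bounds for both problems follow from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
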